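\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ptr}{\mathrm{Pr}_{\mathrm{tr}}}
\newcommand{\Kh}{\widehat{\mathcal K}}

\title{\bf A Short Proof of the Validity of the\\ Conformalized Super Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conformalized Super Learner (CSL) builds a prediction set by letting the conformal sets of several learners vote with cross-validated weights. Wu, Leisen, Luque-Fernandez and Rubio proved that its split version has miscoverage at most $2\alpha$ in general, at most $\alpha$ when one learner holds a majority, and at most $\alpha$ plus a disagreement penalty when a coalition does. Their proof uses a different argument in each regime. We obtain all three bounds by substitution in one pointwise inequality, which caps the weight of each member of a coalition at the margin of that coalition over one half. The proof is self-contained and gives the whole theorem, including its conditional and limiting assertions. With no further work it gives a sharper penalty, whose coefficients have a sum controlled by the margin of the coalition, whatever its size. The asymptotic marginal and conditional guarantees for the CSL follow in a few more lines.
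\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction is more useful when it comes with a statement of its uncertainty, and it is often more accurate when it draws on several models. Stacking \citep{wolpert:1992,breiman:1996} addresses the second point. In particular, the Super Learner (SL) of \citet{van:2007} averages a library of learners with weights chosen by cross-validation. Conformal prediction (CP; \citealp{vovk:2022}) addresses the first point, by turning any learner into a set that misses the response with probability at most $\alpha$. The Conformalized Super Learner (CSL) of \citet{wu:2026} joins the two: each learner produces a conformal set, and these sets vote with the SL weights.

Voting among prediction sets has been studied by several authors. The miscoverage bound $2\alpha$ goes back to \citet{kuncheva:2003} and \citet{cherubin:2019}, and was also found by \citet{solari:2022}. \citet{gasparin:2024} prove it by Markov's inequality and extend it to fixed unequal weights. More recently, \citet[Proposition~2]{huang:2026} give the bound conditionally on the information used to learn the weights, provided that each set is valid given that information. A related line of work averages $p$-values, and improves on the factor $2$ when one weight exceeds $1/2$ \citep{vovk:2020,wong:2025}; this produces a different set. The main theorem of \citet[Theorem~3.2]{wu:2026} gives finite-sample guarantees for the split version of the CSL in three regimes: arbitrary weights, a dominant learner, and a majority coalition whose members rarely disagree. Theirs is the only proof of the whole theorem that we know of. It consists of three finite-sample arguments and two passages to the limit.

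In this note, we prove that theorem with one inequality for the vote and one passage to the limit. The idea is that, if the vote fails, then the failing members of any majority coalition must carry at least its margin over $1/2$. This remains true when each weight is capped at that margin. The three regimes correspond to three choices of coalition.

The ingredients have precedents. Discarding terms of a linear inequality in binary variables, and then capping its coefficients, are the weakening and saturation rules of pseudo-Boolean reasoning (see, e.g., \citealp{gocht:2019}). Division by the margin of a majority is familiar from robustness bounds for medians \citep{minsker:2015,nienkotter:2025}. Our treatment of a single learner is the standard rank argument of CP, and the estimate \eqref{eq:limit} with which we pass to the limit is used by \citet{wu:2026} for their Theorem~3.3(c). Our contribution is to reduce all of their coverage guarantees to the capped inequality. The proofs invoke none of the cited results.

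Section~\ref{sec:SLCP} recalls the procedure. Section~\ref{sec:theory} states the inequality and the validity theorems, and Section~\ref{sec:discussion} compares the two proofs. All proofs are given in the Appendix.

\section{The Super Learner and its Conformal Sets}\label{sec:SLCP}

\subsection{Super Learner weights}

We observe $\mathcal D_n=\{(\bX_i,Y_i)\}_{i=1}^n$, with values in $\mathbb R^p\times\mathbb R$, and wish to predict the response of a test pair $(\bX,Y)$. Given a fixed library of $K$ learners, the SL chooses a random vector $\bw=(w_1,\dots,w_K)$ in the simplex
\[
\Delta^{K-1}=\Big\{\bv\in[0,1]^K:\ \sum_{k=1}^K v_k=1\Big\}
\]
by minimizing the cross-validated risk of the weighted average of the predictions. The form of this risk will not matter. The dependence of $\bw$, and of the sets and events below, on $n$ is left implicit.

\subsection{Conformal sets}

Fix $\alpha\in(0,1)$. The \emph{Split-CSL} divides $\mathcal D_n$ into a training set and a calibration set of size $n_{\mathrm{cal}}$. The training set is used to compute $\bw$ and to fit, for each learner $k$, a real-valued non-conformity score $s_k(\bx,y)$, such as an absolute residual. Put
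\[
N=n_{\mathrm{cal}}+1,\qquad r=\lceil(1-\alpha)N\rceil,\qquad
\mathcal C_k=\{y:\ s_k(\bX,y)\le q_k\},
\]
where $q_k$ is the $r$-th smallest calibration score of learner $k$, and $q_k=+\infty$ if $r=N$. We write $\Ptr$ for probability conditional on the training set and on the randomization used by the algorithm. This information determines the weights and the score functions.

The \emph{Full-CSL} computes $\bw$ from all of $\mathcal D_n$ and takes $\mathcal C_k$ to be a full conformal set, for which the learner is refitted at each candidate response. The results for this version depend on the sets only through the conditions of Section~\ref{sec:theory}. In statements of conditioning or independence, $\mathcal D_n$ is understood to include the randomization.

\subsection{Aggregation by weighted majority}

Both versions return
\begin{equation}\label{eq:vote}
\mathcal C_{\mathrm{comb}}=\Big\{y:\ \sum_{k=1}^K w_k\one_{\{y\in\mathcal C_k\}}>\frac12\Big\}.
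\end{equation}
The events that learner $k$ fails and that the vote fails are, respectively,
\[
M_k=\{Y\notin\mathcal C_k\},\qquad
M=\{Y\notin\mathcal C_{\mathrm{comb}}\}=\Big\{\sum_{k=1}^K w_k\one_{M_k}\ge\frac12\Big\}.
\]
Thus the coverage of the CSL is $1-\Pr(M)$. A \emph{coalition} is a subset $S$ of $\{1,\dots,K\}$, and its \emph{margin} is
\[
g(S)=\sum_{k\in S}w_k-\frac12 .
\]

\section{Marginal and conditional validity}\label{sec:theory}

To ease comparison, we keep the labels that \citet{wu:2026} give to their conditions and theorems.

\begin{itemize}
\item[A0.] The $n$ observed pairs and the test pair form an exchangeable sequence, independent of the randomization used by the algorithm.
\item[A1.] $\limsup_{n\to\infty}\Pr(M_k)\le\alpha$ for every $k$.
\item[A1$^\star$.] With $P_k=\Pr(M_k\mid\mathcal D_n)$, we have $\Pr(P_k>\alpha+\varepsilon)\to0$ for every $k$ and $\varepsilon>0$.
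\item[A2.] The Euclidean distance $d(\bw,\mathcal W^*)$ tends to zero in probability, where $\mathcal W^*$ is a fixed non-empty subset of $\Delta^{K-1}$.
\item[A3.] The sets are combined by \eqref{eq:vote}, with $\bw\in\Delta^{K-1}$.
\end{itemize}

\citet{wu:2026} take $\mathcal W^*$ to be a closed convex set of risk minimizers, but these properties play no part here. We call a fixed coalition $S$ a \emph{limiting majority} if $\inf_{\bv\in\mathcal W^*}\sum_{k\in S}v_k\ge\frac12+\delta$ for some $\delta>0$.

The next inequality is the only property of the vote that we use.

\begin{lemma}[Capped vote inequality]\label{lem:cap}
Assume A3. For every coalition $S$ and every event $B$,
\begin{equation}\label{eq:cap}
\one_M\le\one_B+\sum_{k\in S}\min\Big(1,\frac{w_k}{g(S)}\Big)\one_{M_k\setminus B}
\qquad\text{on }\{g(S)>0\}.
\end{equation}
\end{lemma}

Taking for $S$ the whole library, a single learner, and a general coalition gives the three parts of the main theorem.

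\begin{theorem}[Finite-sample validity of the Split-CSL; \citealp{wu:2026}]\label{th:split}
Suppose that the Split-CSL satisfies A0 and A3.
\begin{enumerate}
\item[(a)] \textbf{General case.} At every sample size, $\Ptr(M)\le2\alpha$ almost surely, and $\Pr(M)\le2\alpha$.

\item[(b)] \textbf{Dominant learner.} Let $\Omega=\{\max_k w_k>1/2\}$. At every sample size, $\Ptr(M)\le\alpha$ almost surely on $\Omega$, and
\[
\Pr(M)\le\alpha+\alpha\Pr(\Omega^C).
\]
If A2 holds and some $\{k^\star\}$ is a limiting majority, then $\Pr(\Omega^C)\to0$ and $\limsup_{n}\Pr(M)\le\alpha$.

\item[(c)] \textbf{Coalition.} Let $\Kh$ be a coalition chosen from the training information, and put
\[
\widehat\zeta=\min_{j\in\Kh}\sum_{k\in\Kh}\Ptr(M_j\triangle M_k),
\]
where $\triangle$ is the symmetric difference. At every sample size, $\Ptr(M)\le\alpha+\min(\widehat\zeta,\alpha)$ almost surely on $\{g(\Kh)>0\}$, and
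\[
\Pr(M)\le\alpha+\mathbb E\big[\min(\widehat\zeta,\alpha)\one_{\{g(\Kh)>0\}}\big]+\alpha\Pr\big(g(\Kh)\le0\big).
\]
If A2 holds and $\mathcal K^*$ is a limiting majority with $\Pr(M_j\triangle M_k)\to0$ for all $j,k\in\mathcal K^*$, then $\limsup_{n}\Pr(M)\le\alpha$.
\end{enumerate}
\end{theorem}

The original form of the last assertion also assumes that $\Pr(\Kh=\mathcal K^*)\to1$, which is not needed. Moreover, inequality \eqref{eq:cond} in the proof shows that, on $\{g(\Kh)>0\}$, the penalty $\widehat\zeta$ can be replaced by
\begin{equation}\label{eq:sharper}
\widehat\xi=\min_{j\in\Kh}\sum_{k\in\Kh}\min\Big(1,\frac{w_k}{g(\Kh)}\Big)\Ptr(M_k\setminus M_j)\ \le\ \widehat\zeta .
\end{equation}
The coefficients in $\widehat\zeta$ add up to the number of members of $\Kh$, whereas those in $\widehat\xi$ add up to at most $1/g(\Kh)$. For example, if the weights are equal and $\Kh$ contains three quarters of the library, then $\widehat\xi\le4\widehat\zeta/K$.

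The same proof yields the two asymptotic theorems of \citet{wu:2026}, which also cover the Full-CSL and do not require exchangeability.

\begin{theorem}[Asymptotic marginal validity; \citealp{wu:2026}]\label{th:marginal}
Take either version of the CSL, and assume A3.
\begin{enumerate}
\item[(a)] \textbf{General case.} If A1$^\star$ holds, then $\limsup_n\Pr(M)\le2\alpha$.
\item[(b)] \textbf{Dominant learner.} If A2 holds, $\{k^\star\}$ is a limiting majority, and A1 holds for $k^\star$, then $\limsup_n\Pr(M)\le\alpha$.
\item[(c)] \textbf{Coalition.} If A2 holds, $\mathcal K^*$ is a limiting majority, A1 holds for its members, and $\Pr(M_j\triangle M_k)\to0$ for all $j,k\in\mathcal K^*$, then $\limsup_n\Pr(M)\le\alpha$.
\end{enumerate}
\end{theorem}

For coverage at a covariate value $\bx$, let A1$(\bx)$ and A1$^\star(\bx)$ denote A1 and A1$^\star$ with $\Pr(M_k\mid\bX=\bx)$ in place of $\Pr(M_k)$, and $P_k(\bx)=\Pr(M_k\mid\mathcal D_n,\bX=\bx)$ in place of $P_k$.

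\begin{theorem}[Asymptotic conditional validity; \citealp{wu:2026}]\label{th:conditional}
Suppose that $(\bX,Y)$ is independent of $\mathcal D_n$. For $P_{\bX}$-almost every $\bx$, all three parts of Theorem~\ref{th:marginal} remain true when A1 and A1$^\star$ are replaced by A1$(\bx)$ and A1$^\star(\bx)$, and the probabilities of $M$ and $M_j\triangle M_k$ are taken conditionally on $\bX=\bx$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The original proof of Theorem~\ref{th:split} is already elementary, so the gain lies in the number of arguments required. \citet{wu:2026} prove part~(a) by Markov's inequality. For part~(b), they identify the combined set with the set of a random dominant learner and decompose over the value of its index. For part~(c), they select a random minimizing index, check its measurability, and apply a union bound around it. Here the three parts are substitutions in Lemma~\ref{lem:cap}, whose proof takes three sentences. No random index enters a conditional probability, because the coalition is chosen after conditioning.

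The saving is larger for the limits. In the original proof of part~(c), the limit is taken in the finite-sample bound. This requires control of the event $\{\Kh=\mathcal K^*\}$ and of the expected random penalty, and it borrows a step from the proof of the next theorem. Applying Lemma~\ref{lem:cap} to the fixed coalition avoids both quantities. The six assertions of asymptotic coverage $1-\alpha$ in Theorems~\ref{th:split}--\ref{th:conditional}, originally proved one by one, then rest on a single paragraph.

The only other ingredient is the rank argument, and no proof can avoid its conclusion, since Theorem~\ref{th:split}(b) with $K=1$ is the validity of split CP itself. The procedure is unchanged, so we refer to \citet{wu:2026} for its empirical behavior. It would be of interest to see how much the penalty \eqref{eq:sharper} gains in large libraries of similar learners.

\clearpage
\section*{Appendix}

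\subsection*{Proof of Lemma~\ref{lem:cap}}

It suffices to consider an outcome in $M\setminus B$. There the failing learners carry weight at least $\frac12$ and the learners outside $S$ carry weight $\frac12-g(S)$, so the ratios $w_k/g(S)$ of the failing members of $S$ sum to at least $1$. This is still so after each ratio is capped at $1$, since either no ratio changes or one of them becomes $1$. \qed

\subsection*{Proof of Theorem~\ref{th:split}}

\paragraph{One learner.} Among the $N$ calibration and test scores of learner $k$, call a score \emph{high} if at least $r$ of the others are strictly smaller. Then $M_k$ is the event that the test score is high. The first $r$ scores in increasing order are not high, so at most $N-r\le\alpha N$ scores are. By A0, the $N$ pairs, and hence their scores, are exchangeable under $\Ptr$. Each is therefore high with the same probability, and $\Ptr(M_k)\le\alpha$ almost surely.

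\paragraph{The vote.} The training information determines the weights, so \eqref{eq:cap} gives
\begin{equation}\label{eq:cond}
\Ptr(M)\le\Ptr(B)+\sum_{k\in S}\min\Big(1,\frac{w_k}{g(S)}\Big)\Ptr(M_k\setminus B)
\qquad\text{on }\{g(S)>0\}.
\end{equation}
Outside one null set, this holds for all of the finitely many pairs $(S,B)$ with $B\in\{\emptyset,M_1,\dots,M_K\}$. We may thus choose the pair separately at each outcome:
\begin{center}
\begin{tabular}{llll}
\toprule
Part & Coalition $S$ & Event $B$ & Bound on $\Ptr(M)$\\
\midrule
(a) & $\{1,\dots,K\}$, with $g(S)=\frac12$ & $\emptyset$ & $\sum_k2w_k\alpha=2\alpha$\\[3pt]
(b) & $\{j\}$, if $w_j>\frac12$ & $M_j$ & $\alpha$\\[3pt]
(c) & $\Kh$, if $g(\Kh)>0$ & $M_j$, with $j$ attaining $\widehat\zeta$ & $\alpha+\widehat\zeta$\\
\bottomrule
\end{tabular}
\end{center}
The first row always applies, and together with the third it gives $\alpha+\min(\widehat\zeta,\alpha)$. These are the three conditional bounds. Taking expectations, with the first row used wherever the second or third does not apply, gives the three bounds on $\Pr(M)$.

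\paragraph{The limit.} Let $S$ be the limiting majority $\{k^\star\}$ or $\mathcal K^*$, and fix $j\in S$. Since $g(S)\ge\delta-K\,d(\bw,\mathcal W^*)$, A2 gives $\Pr(g(S)\le0)\to0$. In part~(b), this implies $\Pr(\Omega^C)\to0$. Finally, \eqref{eq:cap} with $B=M_j$ gives
\begin{equation}\label{eq:limit}
\Pr(M)\le\Pr\big(g(S)\le0\big)+\Pr(M_j)+\sum_{k\in S}\Pr(M_k\setminus M_j)\le\alpha+o(1),
\end{equation}
because the term $k=j$ is zero and any other term of the sum tends to zero by hypothesis. \qed

\subsection*{Proof of Theorem~\ref{th:marginal}}

Parts~(b) and~(c) are proved by the preceding paragraph, with A1 supplying $\Pr(M_j)\le\alpha+o(1)$. For part~(a), take $S=\{1,\dots,K\}$ and $B=\emptyset$ in \eqref{eq:cap}, and condition on $\mathcal D_n$, which determines the weights. For every $\varepsilon>0$,
\[
\Pr(M)\le2\,\mathbb E\Big[\sum_{k=1}^K w_kP_k\Big]\le2(\alpha+\varepsilon)+2\sum_{k=1}^K\Pr(P_k>\alpha+\varepsilon).
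\]
Let $n\to\infty$ and then $\varepsilon\to0$. \qed

\subsection*{Proof of Theorem~\ref{th:conditional}}

By independence, conditioning on $\bX=\bx$ leaves the law of $\mathcal D_n$ unchanged, and hence also the laws of $\bw$ and $P_k(\bx)$. Under $\Pr(\,\cdot\mid\bX=\bx)$, condition A2 is therefore preserved, while A1 and A1$^\star$ become A1$(\bx)$ and A1$^\star(\bx)$. Apply Theorem~\ref{th:marginal} to this probability measure. \qed

\end{document}
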